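# An $\tilde O((nk)^{1/3}L)$-Backsolve Infeasible Predictor-Corrector Method for Monotone LCP with $k$ Misclassified or Degenerate Indices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We propose an infeasible path-following method for the monotone linear complementarity problem whose work depends on how well the support of the solution is guessed. Suppose the problem has order $n$, has integer data of size $L$, and is solvable. Let $k\ge1$ bound the number of indices at which the least-norm solution is degenerate or disagrees with the guess. Then, in exact arithmetic and without knowing $k$, accuracy $2^{-O(L)}$ is reached with $O((nk)^{1/3}L\log^5 n)$ factorizations and backsolves. This improves on $O(\sqrt nL)$ by a power of $n$ when $k\le n^{1/2-c}$ for a fixed $c>0$, and gives no improvement when $k\ge\sqrt n$. Nothing is assumed about the rank, symmetry or conditioning of the matrix. If the matrix is positive definite, or the solution is unique and strictly complementary, the basic iteration terminates finitely once its sparsity parameter is large enough.

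**KEY WORDS.** Monotone linear complementarity problem, infeasible-interior-point method, sparse solution, warm start, global linear convergence, finite termination.

## 1 Introduction

Path-following methods for the monotone linear complementarity problem (LCP) are usually compared by the number of Newton systems they solve. The infeasible predictor-corrector method of Tseng [18] solves two per iteration. It needs $O(nL)$ iterations from a sufficiently large starting point and $O(\sqrt nL)$ from a nearly feasible one, and it converges quadratically under strict complementarity. After an embedding, $O(\sqrt nL)$ systems suffice for every instance [9], [20]. To our knowledge this remains the best published bound for monotone LCP, even when the solution is sparse (see [12] for a recent account).

Smaller counts are known for linear programs of low rank [10], for unit-capacity flows [1], [7], [13], and for symmetric M-matrices [19]. For linear programming, Jiang, Kyng and Zöcklein [6] need only logarithmically many matrix inversions, but each is a full inversion followed by about $n^2$ further operations. Warm-start bounds such as those in [21] reduce the factor $L$ when the data change slightly, and leave the power of $n$ as it is.

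In this paper we show that a good guess of the support lowers the power of $n$. We first treat the guess that the support is empty, so that $k$ bounds the number of positive components of a solution $x^*$. Our method

(i) starts from any $x^0>0$ and reduces a bound on the complementarity gap by the factor $4/9$ per iteration (Thm. 3.1);

(ii) uses $O((nk)^{1/3}\log^4n)$ factorizations and backsolves per iteration, with $O(1)$ matrix-vector products and $O(n\log n)$ other operations per backsolve (Thm. 4.1);

(iii) terminates finitely if the matrix is positive definite, or if the solution is unique and strictly complementary (Thm. 5.1).

Regularization and a principal pivot then give the bound stated in the abstract, for any solvable monotone LCP with integer data and any guess (Thm. 5.2). Our constants are very large, and we claim neither practical efficiency nor a better arithmetic bound for dense problems.

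The method restricts the relative change of each $x_i$ and pays for this restriction with new infeasibility. Such infeasibility slows convergence only when it falls on the support of $x^*$, and a reweighting rule limits how often that happens. Several ingredients are borrowed. The reweighting argument is that of Clarkson [3] and Littlestone [11]. Perturbing the problem and raising the weights of fast-moving components is due to Mądry [13], and high-power penalties are used for a similar purpose in [1], [7]. The exponent $1/3$ arises as in the ball-oracle acceleration of Carmon et al. [2]. Their analysis concerns convex minimization, so we give a direct proof for our nonsymmetric equations.

The monotone LCP asks for $(x^*,y^*)\in\Re^{2n}$ with

$$x^*\ge0,\quad y^*\ge0,\quad Mx^*+q=y^*,\quad (x^*)^Ty^*=0, \tag{1.1}$$

where $n\ge2$, $q\in\Re^n$, and $M\in\Re^{n\times n}$ is positive semidefinite, that is, $z^TMz\ge0$ for all $z$. We write $S$ for the set of solutions. An index $i$ is degenerate for $(x^*,y^*)$ if $x_i^*=y_i^*=0$.

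As for notation, $e$ is the vector of ones, $X$ is the diagonal matrix formed from $x$, and $\|\cdot\|$ is the 2-norm. Index sets used as subscripts select subvectors and submatrices, and $I^c$ is the complement of $I$. A *factorization* is that of $M+D$, or of a principal submatrix of it, with $D$ nonnegative and diagonal. A *backsolve* uses such a factorization on one righthand side. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides powers of $\log n$.

## 2 A Reweighted Infeasible Predictor-Corrector Algorithm

Fix an integer $k\in[1,n]$ and let

$$a=2^{-12},\quad K=2^{24}k,\quad p=\lceil\log_2(1000nK)\rceil,\quad \varepsilon=2^{-p},\quad R=256\sqrt{nK}. \tag{2.1}$$

The penalty functions

$$\varphi(\tau)=(2\tau/K)^p,\qquad \ell(\tau)=(2a/\tau)^p$$

will keep each ratio $x_i^{t+1}/x_i^t$ in $[a,K]$. They satisfy $\varphi(K)=\ell(a)=2^p$. Also, $\varphi\le\varepsilon$ on $[a,K/4]$ and $\ell\le\varepsilon$ on $[4a,K]$.

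**Algorithm 2.1** *Choose any $x^0>0$ and any $\mu>0$ with $\mu\ge\|X^0(Mx^0+q)\|_\infty$. Let $y^0=\mu(X^0)^{-1}e$ and $\omega^{-1}=\omega^0=e/n$. For $t=0,1,\ldots$, write $(x,y)=(x^t,y^t)$ and perform the following two steps.*

**Predictor Step:** *Let $I=\{i\mid x_i>(Mx+q)_i\}$. If $M_{II}$ is nonsingular (or $I$ is empty), let $z_I=-M_{II}^{-1}q_I$ and $z_{I^c}=0$, and stop if $(z,Mz+q)\in S$.*

**Corrector Step:** *Let*

$$r=y-Mx-q,\quad s=x^T(y+r),\quad u=\frac{Xy}{s},\quad v=\frac{Xr}{s},\quad w=\frac{\omega^t+e/n}{32}. \tag{2.2}$$

*Define $F(\xi)=g(\xi)+h(\xi)$, where $h(\xi)=(h_1(\xi_1),\ldots,h_n(\xi_n))$ and*

$$g(\xi)=\frac{X(MX\xi+q)}{s}+\frac{vv^T\xi}{16},\qquad h_i(\tau)=\varphi(\tau)-\ell(\tau)-\frac{w_i}{\tau}\quad(a\le\tau\le K). \tag{2.3}$$

*Outside $[a,K]$, continue $h_i$ along its tangent lines at $a$ and $K$. Find $\xi$ with*

$$\|F(\xi)\|\le\varepsilon,\qquad \|\xi-e\|\le2R. \tag{2.4}$$

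*Let $\rho_i=\max\{0,\ w_i/\xi_i-g_i(\xi)\}$ for each $i$, and set*

$$x^{t+1}=X\xi,\qquad y^{t+1}=sX^{-1}(g(\xi)+\rho),\qquad \omega_i^{t+1}=\omega_i^{t-1}\,\frac{1+16\rho_i/u_i}{Z^t}, \tag{2.5}$$

*where $Z^t$ is chosen so that $e^T\omega^{t+1}=1$.*

We attach a superscript $t$ to $r,s,u,\rho$ when needed. The corrector works in the primal scaling $\xi=X^{-1}x^{t+1}$, as in [18], and aims at the weighted center $X^{t+1}y^{t+1}=sw$. With $\nu=v^T\xi/16$, equations (2.3) and (2.5) give

$$r^{t+1}=\nu r+sX^{-1}\rho. \tag{2.6}$$

Thus the rank-one term in $g$ decides how much of the old infeasibility is kept, while $\rho$ is the new infeasibility. Indices that receive new infeasibility gain weight. We update $\omega^{t-1}$, rather than $\omega^t$, because $(x^t,y^t)$ was centered with respect to $\omega^{t-1}$.

Section 4 shows, using only Lemma 3.1, that (2.4) can be met. The predictor serves only for finite termination and may be omitted elsewhere.

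## 3 Global Linear Convergence

We will show that every iterate satisfies

$$(x^t,y^t)>0,\qquad r^t\ge0,\qquad u^t\ge a(\omega^{t-1}+e/n). \tag{3.1}$$

For $t=0$, the choice of $\mu$ gives $0\le X^0r^0\le2\mu e$. Hence $n\mu\le s^0\le3n\mu$ and $u^0\ge e/(3n)$, so (3.1) holds. Under (3.1) we have $u,v\ge0$, $e^Tu+e^Tv=1$ and $e^Tw=1/16$.

The first lemma bounds the penalties at approximate zeros of $F$. It does not require $S\neq\emptyset$.

**Lemma 3.1** *Assume (3.1) holds at iteration $t$. Let $\xi\in\Re^n$ satisfy $(\xi-e)^TF(\xi)\le1$, and let $\nu=v^T\xi/16$. Then $\xi\in[a,K]^n$, $\|\xi-e\|\le R$, and*

$$\frac K5\sum_i\varphi(\xi_i)+\frac12\sum_i\ell(\xi_i)+u^T\xi+8\nu^2\le12. \tag{3.2}$$

**Proof.** By (2.2), $g(\xi)=XMX(\xi-e)/s+u+(\nu-1)v$. Since $M$ is positive semidefinite,

$$\begin{aligned}(\xi-e)^Tg(\xi)&\ge u^T\xi-e^Tu+(\nu-1)(16\nu-e^Tv)\\&\ge u^T\xi-1+16\nu^2-17|\nu|\\&\ge u^T\xi+8\nu^2-10.1,\end{aligned}$$

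where the last step uses $17|\nu|\le8\nu^2+289/32$. With $\chi_i(\tau)=(\tau-1)h_i(\tau)+u_i\tau$, we obtain

$$\sum_i\chi_i(\xi_i)+8\nu^2\le11.1. \tag{3.3}$$

Consider $\tau\in[a,K]$. Either $\tau\ge K/4$, so that $\tau-1\ge K/5$, or $\varphi(\tau)\le\varepsilon$. Likewise, either $\tau\le4a$, so that $1-\tau\ge1/2$, or $\ell(\tau)\le\varepsilon$. Therefore

$$\chi_i(\tau)\ge\frac K5\varphi(\tau)+\frac12\ell(\tau)+u_i\tau-w_i-2K\varepsilon\qquad(a\le\tau\le K). \tag{3.4}$$

The function $h_i$ is increasing. For $\tau>K$ we have $h_i(\tau)\ge2^p-1$, so $\chi_i(\tau)\ge2^p-1$. For $\tau<a$ we have $h_i(\tau)\le1-2^p$ and $u_i\tau\ge-(1-\tau)$, so $\chi_i(\tau)\ge(1-\tau)(2^p-2)$. In both cases $\chi_i(\tau)>12$.

Since $\sum_i(w_i+2K\varepsilon)<0.1$, relations (3.3) and (3.4) force $\xi\in[a,K]^n$, and then give (3.2). Finally, $u\ge ae/n$ and $u^T\xi\le12$ yield

$$\|\xi-e\|^2\le K\|\xi\|_1+n\le12nK/a+n\le R^2.\qquad\blacksquare$$

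The next lemma collects the properties of one corrector step. The important one is that the normalizing factor $Z^t$ is within $1/(4k)$ of 1.

**Lemma 3.2** *Assume (3.1) holds at iteration $t$, let $\xi$ satisfy (2.4), and let $\nu=v^T\xi/16$. Then (3.1) holds at iteration $t+1$, and*

$$(x^{t+1})^Ty^{t+1}\le\frac{s^t}{8},\qquad s^{t+1}\ge\max\Big\{\frac1{16},\,16\nu^2\Big\}s^t,\qquad Z^t\le1+\frac1{4k}. \tag{3.5}$$

**Proof.** As $2R\varepsilon\le1$, Lemma 3.1 applies. It gives $\xi\in[a,K]^n$ and

$$\sum_i\varphi(\xi_i)\le60/K,\qquad \sum_i\ell(\xi_i)\le24,\qquad 16\nu^2\le24.$$

Write $(x',y',r',s')$ for the quantities at iteration $t+1$. We have

$$g_i(\xi)=w_i/\xi_i+\ell(\xi_i)-\varphi(\xi_i)+F_i(\xi),\qquad x_i'y_i'/s=\max\{w_i,\ \xi_ig_i(\xi)\}.$$

Using $\xi_i\ell(\xi_i)\le4a\ell(\xi_i)+K\varepsilon$, we find

$$w_i\le x_i'y_i'/s\le w_i+4a\ell(\xi_i)+2K\varepsilon,\qquad 0\le\rho_i\le\varphi(\xi_i)+\varepsilon.$$

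Summing over $i$ gives

$$\frac1{16}\le\frac{(x')^Ty'}{s}\le\frac1{16}+96a+0.002\le\frac18,\qquad \|\rho\|_1\le\frac{61}K.$$

In particular $(x',y')>0$. By (2.6), $r'\ge0$ and $(x')^Tr'/s=16\nu^2+\rho^T\xi$, which lies between $16\nu^2$ and $24+61$. This proves the first two relations in (3.5) and shows that $s'\le128s$. Hence $u^{t+1}\ge w/128=a(\omega^t+e/n)$, which completes (3.1).

Lastly, $\omega_i^{t-1}/u_i\le1/a$ implies

$$Z^t\le1+\frac{16\|\rho\|_1}{a}\le1+\frac{976\cdot2^{12}}{2^{24}k}\le1+\frac1{4k}.\qquad\blacksquare$$

Fix $(x^*,y^*)\in S$ and let $I^*=\{i\mid x_i^*>0\}$. For any $(x,y)$ and $r=y-Mx-q$, expanding $(x-x^*)^T(y-r-y^*)$ gives

$$x^Ty^*+y^Tx^*+r^Tx+(x-x^*)^TM(x-x^*)=x^Ty+r^Tx^*. \tag{3.6}$$

Such expansions are standard for infeasible methods (see [14] and [18, Lemma 3.2]). What matters here is that only $r_{I^*}$ enters the righthand side. We measure progress by

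$$\Psi^t=\frac{s^t+(r^t)^Tx^*}{\sqrt{s^t}}.$$

**Lemma 3.3** *For every corrector step,*

$$\Psi^{t+1}\le\frac12\,\Psi^t\prod_{i\in I^*}\big(1+16\rho_i^t/u_i^t\big).$$

**Proof.** Let $\sigma=\sqrt s$ and $\gamma=r^Tx^*/\sigma$, so that $\Psi^t=\sigma+\gamma$, and use primes for iteration $t+1$. Let $m=\max_{i\in I^*}\rho_i/u_i$, with $m=0$ if $I^*$ is empty.

At an iterate, all terms on the left of (3.6) are nonnegative. Applying (3.6) at iteration $t+1$ and using (3.5), we get

$$(\sigma')^2=(x')^Ty'+(r')^Tx'\le2(x')^Ty'+(r')^Tx^*\le\sigma^2/4+\gamma'\sigma'.$$

Hence $\sigma'\le\sigma/2+\gamma'$. Applying (3.6) at iteration $t$ gives $y^Tx^*\le\sigma\Psi^t$. By (2.6) and $s/x_i=y_i/u_i$,

$$(r')^Tx^*=\nu r^Tx^*+\sum_{i\in I^*}\frac{\rho_i}{u_i}y_ix_i^*\le\nu\sigma\gamma+m\sigma\Psi^t.$$

By (3.5), $\sigma'\ge4\nu\sigma$ and $\sigma'\ge\sigma/4$. Dividing by $\sigma'$ therefore gives $\gamma'\le\gamma/4+4m\Psi^t$. Thus

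$$\Psi^{t+1}\le\sigma/2+2\gamma'\le\tfrac12(1+16m)\Psi^t,$$

and $1+16m$ is at most the stated product. ■

The factors in Lemma 3.3 are the ones by which the weights grow. Since no weight exceeds 1, their product can be bounded as in [3], [11].

**Theorem 3.1** *Let $(x^*,y^*)\in S$ be such that $x^*$ has at most $k$ positive components. Then the iterates of Algorithm 2.1 satisfy (3.1) and*

$$s^t+(r^t)^Tx^*\le\Delta_t:=n^{4k}\Big(\frac49\Big)^t\,\frac{\mu}{n}\Big(3n+2\|(X^0)^{-1}x^*\|_1\Big)^2. \tag{3.7}$$

*In particular, $(x^t)^Ty^t\le\Delta_t$ and*

$$(x^t)^Ty^*+(y^t)^Tx^*+(x^t-x^*)^TM(x^t-x^*)\le\Delta_t. \tag{3.8}$$

**Proof.** Lemma 3.2 gives (3.1) by induction. For each $i$, (2.5) and (3.5) yield

$$\prod_{j=0}^{t-1}\Big(1+\frac{16\rho_i^j}{u_i^j}\Big)=\frac{\omega_i^t\,\omega_i^{t-1}}{\omega_i^0\,\omega_i^{-1}}\prod_{j=0}^{t-1}Z^j\le n^2\Big(1+\frac1{4k}\Big)^t.$$

Since $|I^*|\le k$ and $(1+1/(4k))^k\le4/3$, Lemma 3.3 gives $\Psi^t\le n^{2k}(2/3)^t\Psi^0$.

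Now $s^t+(r^t)^Tx^*\le(\Psi^t)^2$. Also, $n\mu\le s^0\le3n\mu$ and $(r^0)^Tx^*\le2\mu\|(X^0)^{-1}x^*\|_1$. This proves (3.7), and (3.8) follows from (3.6). ■

In contrast with [18, Thm. 3.1], the ratio in (3.7) depends neither on $n$ nor on the starting point. Note that (3.7) controls the infeasibility only on $I^*$. In Section 5 the remaining constraints are handled by showing that $x^t$ approaches $x^*$.

## 4 Work per Iteration

We now solve (2.4), assuming (3.1). We have $F(\xi)=A\xi+Xq/s+h(\xi)$, where $A=XMX/s+vv^T/16$ is positive semidefinite. Let

$$d=\frac a{5(p+1)},\qquad \bar h=\frac{3p2^p}{a},\qquad N=\lceil(R/d)^{2/3}\rceil,\qquad J=\Big\lceil\frac{8R}{Nd}\Big\rceil.$$

Then $N=O((nk)^{1/3}\log n)$, and each of $1/\varepsilon,R,\bar h,N,J$ has logarithm $O(\log n)$.

On $[a,K]$, $h_i'$ is a sum of positive multiples of powers $\tau^j$ with $|j|\le p+1$, so $|(\ln h_i')'|\le(p+1)/a$. On either side of this interval, $h_i'$ is constant. It follows that

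$$0<h_i'(\tau)\le\bar h,\qquad h_i'(\tau')\le\tfrac54h_i'(\tau)\quad\text{whenever }|\tau'-\tau|\le d. \tag{4.1}$$

For $\lambda>0$, let $F_\lambda(z)=F(z)+\lambda(z-e)$. This map is strongly monotone with modulus $\lambda$. We use the fact that a continuous, strongly monotone map of $\Re^n$ into itself has exactly one zero [16, §6.4]. In the next two lemmas,

$$\frac{\varepsilon}{4R}\le\lambda\le\frac1R,\qquad \Lambda=N\lambda,\qquad \eta=\frac{\lambda R}{512N}.$$

The first lemma shows that one factorization suffices for an equation whose solution can be predicted to within $d$. Its main estimate is the one used for primal scaling in [18, Lemma 3.1].

**Lemma 4.1** *Given $\hat z,f\in\Re^n$, let $P(\zeta)=F_\lambda(\zeta)+\Lambda(\zeta-\hat z)-f$, and let $\zeta^*$ be the zero of $P$. With one factorization and $O(\log n)$ backsolves, one can compute a point $\zeta$ that satisfies $\|P(\zeta)\|\le\eta$ whenever $\|\zeta^*-\hat z\|\le d$.*

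**Proof.** Let $D$ be diagonal with $D_{ii}=h_i'(\hat z_i)+\lambda+\Lambda$, and write $\|z\|_D^2=z^TDz$. Let

$$\Phi(\zeta)=\zeta-(A+D)^{-1}P(\zeta),$$

and let $\Pi$ be the componentwise projection onto the box $\{\zeta\mid\|\zeta-\hat z\|_\infty\le d\}$. Set $\zeta^0=\hat z$ and $\zeta^{j+1}=\Pi(\Phi(\zeta^j))$, and return $\zeta=\Phi(\zeta^l)$, with $l$ chosen below. The matrix $A+D$ is a rank-one modification of $X(M+sX^{-1}DX^{-1})X/s$. By the Sherman–Morrison formula, one factorization and $l+2$ backsolves suffice.

Suppose $\|\zeta^*-\hat z\|\le d$. By the mean value theorem and (4.1), $P(\zeta^j)=(A+\bar D)(\zeta^j-\zeta^*)$ for a diagonal $\bar D$ with $|\bar D_{ii}-D_{ii}|\le D_{ii}/4$. For $b=\Phi(\zeta^j)-\zeta^*$, this gives

$$\|b\|_D^2\le b^T(A+D)b=b^T(D-\bar D)(\zeta^j-\zeta^*)\le\tfrac14\|b\|_D\|\zeta^j-\zeta^*\|_D.$$

The projection moves no component away from $\zeta^*$, so $\|\zeta^l-\zeta^*\|_D\le4^{-l}\|\hat z-\zeta^*\|_D$. As $\Lambda\le D_{ii}\le\bar h+2\Lambda$, we get

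$$\|\zeta-\zeta^l\|\le2\cdot4^{-l}d\sqrt{2+\bar h/\Lambda}.$$

By the definition of $\Phi$,

$$P_i(\zeta)=h_i(\zeta_i)-h_i(\zeta_i^l)-h_i'(\hat z_i)(\zeta_i-\zeta_i^l).$$

Hence $\|P(\zeta)\|\le\bar h\|\zeta-\zeta^l\|$. This is at most $\eta$ for an $l=O(\log n)$ that can be fixed in advance. ■

The next lemma takes a damped proximal step [17], with its length found by bisection in the spirit of [15]. If the full step can be predicted, it reduces the residual by strong monotonicity. If it cannot, the prediction error itself forces a reduction.

**Lemma 4.2** *Suppose $\lambda R<\|F_\lambda(z)\|\le4\lambda R$. With $O(\log n)$ applications of Lemma 4.1, one can find $z^+$ such that*

$$\|F_\lambda(z^+)\|\le\Big(1-\frac1{256N}\Big)\|F_\lambda(z)\|.$$

**Proof.** Let $f=F_\lambda(z)$. For $\theta\in[0,1]$, let $\hat z(\theta)=z-\theta f/\Lambda$, and let $z(\theta)$ be the zero of the map $P$ of Lemma 4.1 with $\hat z=\hat z(\theta)$. Put

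$$E(\theta)=z(\theta)-\hat z(\theta),\qquad f(\theta)=F_\lambda(z(\theta))=f-\Lambda E(\theta).$$

Then $z(0)=z$ and $E(0)=0$. Monotonicity of $F_\lambda$ gives $(E(\theta)-E(\theta'))^T(z(\theta)-z(\theta'))\le0$, whence

$$\|E(\theta)-E(\theta')\|\le\|\hat z(\theta)-\hat z(\theta')\|\le\frac{4R}{N}|\theta-\theta'|. \tag{4.2}$$

Strong monotonicity between $z(\theta)$ and $z$ gives

$$\theta f^TE(\theta)\ge\Lambda\|E(\theta)\|^2+\lambda\|z(\theta)-z\|^2.$$

For $0<\theta\le1$, expanding $\|f-\Lambda E(\theta)\|^2$ now yields

$$\|f(\theta)\|^2\le\|f\|^2-\Lambda^2\|E(\theta)\|^2-2\lambda\Lambda\|z(\theta)-z\|^2. \tag{4.3}$$

We claim that

$$\|f(\theta)\|^2\le\Big(1-\frac1{64N}\Big)\|f\|^2\qquad\text{if }\theta=1\text{ or }\|E(\theta)\|\ge d/2. \tag{4.4}$$

If $\theta=1$, then $z(1)-z=-f(1)/\Lambda$, so (4.3) gives $(1+2/N)\|f(1)\|^2\le\|f\|^2$. If $\|E(\theta)\|\ge d/2$, then $N^3d^2\ge R^2$ gives

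$$\Lambda^2\|E(\theta)\|^2\ge\frac{\lambda^2R^2}{4N}\ge\frac{\|f\|^2}{64N}.$$

In both cases (4.4) follows.

Call $\theta>0$ *accepted* if the point $\zeta$ returned by Lemma 4.1 satisfies $\|P(\zeta)\|\le\eta$, and regard $0$ as accepted. If $1$ is accepted, take $\theta=1$. Otherwise, bisection on the multiples of $1/J$ finds, in $O(\log J)$ trials, an accepted $\theta$ such that $\theta+1/J$ is not accepted. Then $\|E(\theta+1/J)\|>d$ by Lemma 4.1, so $\|E(\theta)\|>d/2$ by (4.2). In either case $\theta>0$ and (4.4) applies.

Let $z^+$ be the point returned for this $\theta$. Since $P$ is strongly monotone with modulus at least $\Lambda$, we have $\Lambda\|z^+-z(\theta)\|\le\eta$. Therefore $\|F_\lambda(z^+)-f(\theta)\|\le2\eta$, and

$$\|F_\lambda(z^+)\|\le\Big(1-\frac1{128N}\Big)\|f\|+2\eta\le\Big(1-\frac1{256N}\Big)\|f\|.\qquad\blacksquare$$

It remains to drive $\lambda$ down.

**Theorem 4.1** *For any monotone LCP and any integer $k\in[1,n]$, each iteration of Algorithm 2.1 can be carried out with $O((nk)^{1/3}\log^3n)$ factorizations and $O((nk)^{1/3}\log^4n)$ backsolves. The remaining work is $O(1)$ products with $M$ and $O(n\log n)$ arithmetic operations per backsolve.*

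**Proof.** Assume (3.1) holds at the current iteration. The zero $z_\lambda$ of $F_\lambda$ satisfies $(z_\lambda-e)^TF(z_\lambda)\le0$, so $\|z_\lambda-e\|\le R$ by Lemma 3.1. By strong monotonicity, any $z$ with

$$\|F_\lambda(z)\|\le\lambda R \tag{4.5}$$

satisfies $\|z-e\|\le2R$. Hence it also satisfies $\|F(z)\|\le3\lambda R$ and $\|F_{\lambda/2}(z)\|\le4(\lambda/2)R$.

We have $\|g(e)\|_1\le1$ and $\|h(e)\|_1\le1/16+2n\varepsilon\le1$. Thus (4.5) holds for $z=e$ and $\lambda=2/R$. Now halve $\lambda$ and apply Lemma 4.2 until (4.5) holds again. This takes $O(N)$ applications, since the residual need only fall by a factor of 4.

After $p+3$ halvings, $\lambda=\varepsilon/(4R)$ and $\xi=z$ satisfies (2.4). Lemma 3.2 then carries (3.1) to the next iteration. In all, Lemma 4.1 is used $O(N\log^2n)$ times, and the predictor adds one factorization and one backsolve. Each backsolve is accompanied by $O(1)$ vector operations and evaluations of $F$. ■

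## 5 Finite Termination and Total Work

The predictor is a Newton step for $\min\{x,Mx+q\}=0$. Its use for finite termination is familiar (see, for example, [5]), and here it takes the place of local quadratic convergence.

**Theorem 5.1** *Let $(x^*,y^*)\in S$ be such that $x^*$ has at most $k$ positive components. Let $m$ be the smallest positive component of $x^*+y^*$, with $m=1$ if there is none.*

*(a) If $z^TMz\ge c\|z\|^2$ for all $z$, with $c>0$, then Algorithm 2.1 stops with $(x^*,y^*)$ no later than the first $t$ for which $\Delta_t<cm^2/(1+\|M\|)^2$.*

*(b) If $S=\{(x^*,y^*)\}$ and $x^*+y^*>0$, then Algorithm 2.1 stops with $(x^*,y^*)$ after finitely many iterations.*

**Proof.** If $(1+\|M\|)\|x^t-x^*\|<m$, the predictor's index set satisfies

$$I^*\subset I\subset\{i\mid y_i^*=0\}.$$

Then $x^*_{I^c}=0$ and $M_{II}x_I^*=-q_I$, so the predictor returns $x^*$ provided $M_{II}$ is nonsingular.

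In case (a), every principal submatrix is nonsingular, and (3.8) gives $c\|x^t-x^*\|^2\le\Delta_t$.

In case (b), the inclusions above mean $I=I^*$, so we write $I$ for $I^*$. The matrix $M_{II}$ is nonsingular, since a small move of $x_I^*$ along a null vector would give a second solution. By (3.7) and (3.8), each of $\|x^t_{I^c}\|_1$, $\|y_I^t\|_1$ and $\|r_I^t\|_1$ is at most $\Delta_t/m$. The identity

$$M_{II}(x_I^t-x_I^*)=y_I^t-r_I^t-M_{II^c}x^t_{I^c}$$

then bounds $\|x^t-x^*\|$ by a fixed multiple of $\Delta_t$, which tends to zero. ■

We now drop the assumptions of Theorem 5.1 and allow an arbitrary guess $G$ of the support. For integer $M$ and $q$, let

$$L=n+\sum_{i,j}\lceil\log_2(1+|M_{ij}|)\rceil+\sum_i\lceil\log_2(1+|q_i|)\rceil.$$

The set $S$ is closed and convex [4]. If it is nonempty, it therefore has a unique element minimizing $\|x^*\|$, which we call the least-norm solution.

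**Theorem 5.2** *Assume $M$ and $q$ are integer and $S\ne\emptyset$. Let $(x^*,y^*)$ be the least-norm solution. Given any $G\subset\{1,\ldots,n\}$, let*

$$k^*=\max\Big\{1,\ |\{i\in G\mid x_i^*=0\}|+|\{i\notin G\mid y_i^*=0\}|\Big\}.$$

*For any $\delta\in(0,1]$, and without knowing $k^*$, one can compute an $x$ with $\|\min\{x,Mx+q\}\|\le\delta$ using*

$$O\Big((nk^*)^{1/3}\big(L+\log(1/\delta)+k^*\log n\big)\log^4n\Big) \tag{5.1}$$

*factorizations and backsolves. The remaining work per backsolve is as in Theorem 4.1.*

**Proof.** First we regularize. Let $\beta=2^{-2L-1}\delta$. For $\tau>0$, let $M_\tau$ be $M$ with $\tau$ added to its diagonal, and let $(x(\tau),y(\tau))$ be the unique solution of the LCP with the positive definite matrix $M_\tau$ and the vector $q$. Complementarity and monotonicity give

$$\tau\,x(\tau)^T(x(\tau)-x^*)\le(x(\tau)-x^*)^T(y(\tau)-y^*)\le0.$$

Hence $\|x(\tau)\|\le\|x^*\|$. Every cluster point as $\tau\to0$ lies in $S$, so $(x(\tau),y(\tau))\to(x^*,y^*)$. Since $S$ contains a vertex of the feasible set, Cramer's rule gives $\|x^*\|\le\sqrt n\,2^L\le2^{2L}$. Thus $\beta\|x(\beta)\|\le\delta/2$, and it suffices to find an $x$ with

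$$(1+\|M\|)\,\|x-x(\beta)\|\le\delta/2. \tag{5.2}$$

Second, we compare supports. Each minor of $[M_\tau\ \ q]$ is a polynomial in $\tau$ with integer coefficients whose absolute values sum to at most $2^L$. On $(0,\beta]$ it either vanishes identically or has the sign of its lowest nonzero coefficient.

Let $C=\{i\mid x_i(\beta)>0\}$, and consider the solution of

$$y=M_\tau x+q,\qquad x_{C^c}=0,\qquad y_C=0.$$

Its remaining components are, up to sign, ratios of such minors. They are nonnegative at $\tau=\beta$, and hence on all of $(0,\beta]$. So this solution equals $(x(\tau),y(\tau))$ on that interval, and letting $\tau\to0$ gives $x^*_{C^c}=0$ and $y_C^*=0$. Consequently,

$$x_i(\beta)>0\ \Rightarrow\ y_i^*=0,\qquad y_i(\beta)>0\ \Rightarrow\ x_i^*=0. \tag{5.3}$$

Third, we pivot on $G$. Put $\bar x=(y_G,x_{G^c})$ and $\bar y=(x_G,y_{G^c})$. Since $(M_\beta)_{GG}$ has an inverse of norm at most $1/\beta$, the equation $y=M_\beta x+q$ can be written as $\bar y=\bar M\bar x+\bar q$, with entries bounded by $2^{O(L)}/\beta$. For the difference of any two solutions of this equation,

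$$\Delta\bar x^T\bar M\Delta\bar x=\Delta x^TM_\beta\Delta x\ge\beta\|\Delta x\|^2. \tag{5.4}$$

Thus $(\bar M,\bar q)$ defines a monotone LCP. By (5.3), its solution $\bar x(\beta)$ has at most $k^*$ positive components.

The matrix $\bar M$ need not be formed. A product with $\bar M$ takes one backsolve with $(M_\beta)_{GG}$ and $O(1)$ products with $M$. For positive diagonal $D$, the system $(\bar M+D)\Delta\bar x=b$ becomes

$$(M_\beta\Delta x)_i+D_{ii}\Delta x_i=b_i\quad(i\notin G),\qquad (M_\beta\Delta x)_i+\frac{\Delta x_i}{D_{ii}}=\frac{b_i}{D_{ii}}\quad(i\in G),$$

whose matrix is $M$ plus a positive diagonal matrix.

Fourth, we apply Algorithm 2.1, without the predictor, to $(\bar M,\bar q)$, starting from $\bar x^0=e$ and $\mu=1+\|\bar Me+\bar q\|_\infty$. From each $\bar x^t$ we recover the point $x$ corresponding to $(\bar x^t,\bar M\bar x^t+\bar q)$. If $k\ge k^*$, Theorem 3.1 and (5.4) give

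$$\beta\|x-x(\beta)\|^2\le n^{4k}(4/9)^t\,2^{O(L)}/\beta.$$

So (5.2) holds after $t_k=O(L+\log(1/\delta)+k\log n)$ iterations, a number that can be fixed in advance.

Run $t_k$ iterations for each of $k=1,2,4,\ldots$, capping $k$ at $n$, and stop as soon as a run ends with $\|\min\{x,Mx+q\}\|\le\delta$. This happens for some $k\le2k^*$. Summing the bounds of Theorem 4.1 over the runs gives (5.1). ■

Since $k^*\le n\le L$, the count (5.1) is $O((nk^*)^{1/3}L\log^5n)$ when $\delta=2^{-O(L)}$. At this accuracy the usual rounding, whose cost we do not count, produces an element of $S$ (see [8]). For $G=\emptyset$, the parameter $k^*$ counts the zero components of $y^*$. If $G$ is the support found for an earlier problem, $k^*$ counts the indices that have changed sides or are now degenerate, however much the data have changed. When $k^*$ is bounded by a power of $\log n$, the count is $\tilde O(n^{1/3}L)$. Alternating our backsolves with those of a standard method gives the smaller of this bound and $O(\sqrt nL)$ on every solvable instance. We do not know whether a gain by a power of $n$ is possible for $\sqrt n\le k^*\ll n$.
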